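# Sharp Reverse Beginning and Score Error Bounds for Variance Exploding Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance exploding (VE) diffusion models start the reverse process from pure noise $q_\infty$ in place of the forward marginal $q_T$. Standard analyses charge $\sqrt{\mathrm{KL}(q_T\|q_\infty)}$ in total variation (TV) for this. With a uniform $L^2$ score error $\epsilon$, they then guarantee only accuracy $\sqrt\epsilon$, which led Yang et al. [2024] to add a drift. We determine how far these bounds can be improved for continuous-time samplers.

With the exact score and no early stopping, the reverse SDE has TV error at most $C\,\mathrm{KL}(q_T\|q_\infty)$ for every centered data distribution. For arbitrary data, the error is at most $CH^{3/2}$, where $H$ is the Hellinger distance from $q_T$ to $q_\infty$. The constant $C$ is absolute. For samplers of stochasticity $\eta\in[0,1]$, we obtain the exponent $1+\eta^2/2$, up to an early stopping term, using the $\chi$-distance at a slightly lower noise level. All these exponents are optimal.

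For data in a set of diameter $R$ containing the origin, and $\eta\in(0,1]$, we also find the worst-case error with an approximate score, up to constants depending only on $\eta$. Without drift and for small $\epsilon R$, the best horizon gives $\epsilon R\log(1/\epsilon R)$ when $\eta=1$ and $(\epsilon R)^{(1+\eta^2)/2}$ when $\eta<1$. A suitable drift gives $\epsilon R$.

## 1 Introduction

A diffusion model adds noise to data and generates samples by reversing this process. The reversal starts from the wrong distribution, uses an estimated score, and is discretized. The first of these errors is called the *reverse beginning error*.

The usual analysis bounds it by data processing and Pinsker's inequality, and bounds the other two by Girsanov's theorem [Chen et al., 2023]. For a VE model with data diameter $R$ and terminal noise $\sigma_T$, the beginning and score errors are then $R/\sigma_T+\epsilon\sigma_T$. No horizon makes this smaller than $\sqrt{\epsilon R}$. Yang et al. [2024, Remark 5.3] point out this conflict and resolve it with a drifted VESDE, whose forward process converges faster.

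Their argument compares upper bounds, and these bounds do not allow the reverse process to repair any error. This leaves the following question:

*How much of the forward error reaches the generated distribution, and how much does drift really help?*

In this work, we answer it with matching upper and lower bounds.

1. **Reverse SDE.** With the exact score and no early stopping, the reverse beginning error is $O(\mathrm{KL})$ for all centered data and $O(H^{3/2})$ for all data. The bounds are dimension-free, need no support or isoperimetric assumption, and have optimal exponents (Theorem 4.1, Proposition 4.4).
2. **General stochasticity.** Between the probability flow ODE (PFODE) and the reverse SDE, the optimal exponent for arbitrary data is $1+\eta^2/2$, up to an early stopping term. Here the forward error is a $\chi$-distance at a slightly lower noise level (Theorem 4.3).
3. **Approximate scores.** For bounded data and $\eta\in(0,1]$, we determine the continuous-time worst-case error for every drift and every slowly varying score error profile (Theorem 5.3). Under a uniform score error, with stationary variance at least $R^2$, drift saves at most a logarithmic factor for the reverse SDE. It saves a polynomial factor for $0<\eta<1$ (Corollary 5.4).

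## 2 Related Work

**Analyses without contraction.** Chen et al. [2023], Benton et al. [2024] and Theorem 5.2 of Yang et al. [2024] need weak data assumptions, but pass the forward error to the output unchanged. Our first result improves this step with no added assumption.

**Analyses with contraction.** Stochastic samplers are known to correct earlier errors. Gaussian data can be solved explicitly [Pierret and Galerne, 2024], and Cao et al. [2023] study small score errors asymptotically. Nie et al. [2024] and Schaeffer et al. [2025] prove contraction from log-Sobolev inequalities. For bounded data, the constant used in the latter work is exponential in the squared ratio of radius to noise. Strasman et al. [2026] use Harris theory, with dimension-dependent rates. The last two works measure the score error under the sampler's law. We measure it under the forward law, as training does. Giapitzakis et al. [2026] also study error accumulation beyond path-space bounds, including data with a bounded Poincaré constant.

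Our Lemma C.2 is the familiar contraction argument. To our knowledge, the distribution-free inequalities of Section 4 and the two-sided formula of Section 5 are new.

**Tools.** We use a covariance inequality of Hu [1997]. The principle that an undetectable signal cannot be estimated appears in second moment arguments for spiked models [Banks et al., 2018]. Lemma 4.5 is a version for all bounded functions of the signal. Lee et al. [2022] showed that tail errors that are small in $L^2$ can mislead Langevin dynamics, and one of our lower bounds builds on that idea.

## 3 The Drifted VESDE and Its Reverse Process

Let $X\sim q_0$ on $\mathbb R^d$, and let $G\sim\gamma=\mathcal N(0,I)$ be independent of $X$. The drifted VESDE is
$$dX_t=-(\beta_t/\tau)X_t\,dt+\sqrt{2\beta_t}\,dB_t,\qquad X_0=X,$$
where $\tau\in(0,\infty]$ and $\beta_t$ is continuous and positive for $t>0$. Pure VESDE is the case $\tau=\infty$. The marginal $q_t$ is the law of $m_tX+\sigma_tG$, with $m_t=\exp(-\int_0^t\beta/\tau)$. The effective noise level $s_t=\sigma_t/m_t$ satisfies
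$$\sigma_t=\sigma(s_t),\qquad \sigma(s)=\frac{s}{\sqrt{1+s^2/\tau}},\qquad \frac{d\log s_t}{dt}=\frac{\beta_t}{\sigma_t^2}.\tag{1}$$

Given a score estimate $\hat{\mathbf s}$ and $\eta\in[0,1]$, the sampler starts from $q_\infty=\mathcal N(0,\sigma_T^2I)$ and runs
$$dY_t=\beta_{T-t}\{Y_t/\tau+(1+\eta^2)\hat{\mathbf s}_{T-t}(Y_t)\}\,dt+\eta\sqrt{2\beta_{T-t}}\,dB_t .$$
This is the reverse SDE for $\eta=1$ and the PFODE for $\eta=0$. Its output $\hat q$ is the law of $Y_{T-\delta}$, where $0<\delta<T$. For $\eta=1$ and the exact score, we also allow $\delta=0$. We write
$$S=s_T,\qquad \rho=s_\delta/S,\qquad a=\eta^2 .$$

**The normalized process.** Use the time $u=-\log s_t$, running from $u_0=-\log S$ to $u_*=-\log s_\delta$, and divide the state by $\sigma_t$. By (1), the sampler becomes
$$dz_u=\big[-az_u+(1+a)(b_u(z_u)+\zeta_u)\big]du+\sqrt{2a}\,dB_u,\qquad z_{u_0}\sim\gamma.\tag{2}$$
Here $b_u(z)=\mathbb E[e^uX\mid e^uX+G=z]$, and $\zeta_u=\sigma_t(\hat{\mathbf s}_t-\nabla\log q_t)$ is the normalized score error.

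Let $p_u$ be the law of $e^uX+G$. The *exact process* solves (2) with $\zeta=0$ and $z_{u_0}\sim p_{u_0}$. For $a=1$, it is the normalized forward process run backward. For any $a$ and data with a second moment, it has marginals $p_u$, and its time reversal has the same diffusion coefficient and drift
$$-az-(1-a)b_u(z).\tag{3}$$
These are the standard superposition and time reversal results [Trevisan, 2016, Cattiaux et al., 2023].

**Notations.** Put $\xi=X/S$, $Z=dp_{u_0}/d\gamma$ and $W=\sqrt Z$, so that $Z(z)=\mathbb E\,e^{\xi\cdot z-|\xi|^2/2}$. Norms $\|\cdot\|$ and inner products of functions are in $L^2(\gamma)$. The degree-$k$ Hermite component of $f$ is $f_k$, and $f_{\ge2}=f-f_0-f_1$. The forward errors are
$$H=\|W-1\|,\qquad \mathrm{KL}_T=\mathrm{KL}(q_T\|q_\infty)\ge H^2 .$$
The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

## 4 The Sharp Reverse Beginning Error

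In this section the score is exact.

**Theorem 4.1.** *Let $\eta=1$. There is an absolute constant $C$ such that, for every $d$ and every $q_0$,*
$$\mathrm{TV}(\hat q,q_\delta)\le CH^{3/2}+\rho H .$$
*If $\mathbb EX=0$, then*
$$\mathrm{TV}(\hat q,q_\delta)\le C\,\mathrm{KL}_T+\rho H .$$

The term $\rho H$ vanishes without early stopping. For centered data, the square root in the usual bound can therefore be deleted. By translation, the same holds for any integrable data if the initial Gaussian is centered at $m_T\mathbb EX$. This determines the noise level needed for sub-Gaussian data.

**Corollary 4.2.** *Let $\eta=1$ and $\delta=0$. Over data satisfying $\mathbb Ee^{v\cdot X}\le e^{\kappa^2|v|^2/2}$ for all $v\in\mathbb R^d$, the worst-case TV error is $\min\{1,d\kappa^4/S^4\}$, up to absolute constants.*

For general $\eta$, fix $\lambda>1$. Let $\chi_\lambda^2$ be the $\chi^2$-divergence of the law of $\lambda\xi+G$ from $\gamma$. This is the forward error at noise level $S/\lambda$.

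**Theorem 4.3.** *Let $\eta\in[0,1]$, $\delta>0$ and $\Theta=\chi_\lambda/\log\lambda$. For every $d$ and every $q_0$,*
$$\mathrm{TV}(\hat q,q_\delta)\le 9\,\Theta^{1+\eta^2/2}+8\,\Theta\rho^{\eta^2}.$$

The following examples show the limits of both theorems.

**Proposition 4.4.** *Let $d=1$.*

1. *The exponents are optimal. For $q_0=\mathcal N(1/S,1)$, fixed $\lambda$ and $S\to\infty$, we have $H,\Theta=O(S^{-2})$, while the error is at least $cS^{-2-\eta^2}$. For $q_0=\mathcal N(0,1)$ and $\eta=1$, we have $\mathrm{KL}_T=O(S^{-4})$, while the error is at least $cS^{-4}$. Both bounds are uniform in $\delta$.*
2. *There is no gain in terms of the forward TV error. Let $\eta=1$ and $\delta=0$. For each $\alpha\in(0,1)$, some centered law has $\mathrm{TV}(q_T,q_\infty)\le\alpha$ and output error at least $\alpha/2$.*
3. *The gain depends on starting from pure noise. Let $\eta=1$ and $\delta=0$, and start from the Gaussian with the mean and variance of $q_T$. For small $\theta$, some centered law has forward KL error $O(\theta^2)$ and output error at least $c\theta$.*

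Data processing is tight in the second example, and Pinsker's inequality is tight up to constants in the first. Theorem 4.1 shows that, for small forward error and $\delta=0$, no distribution makes both tight.

### 4.1 The Discussion on the Proof

The density $Z$ is a mixture of log-convex functions, and convex functions cannot cancel one another outside their affine parts. If $Z$ is nearly constant, each part of the mixture must therefore be nearly affine. The next lemma makes this precise.

**Lemma 4.5.** *Let $h:\mathbb R^d\to[0,1]$ be measurable. Put $\pi(z)=\mathbb E[h(X)\mid \xi+G=z]-\mathbb Eh(X)$ and $F=W\pi$. Then*
$$\|F_1\|^2\le6H,\qquad \|F-F_1\|\le40H .$$

Thus the linear part of the initial mismatch is damped by a factor of order $\sqrt H$, and the rest by a factor of order $H$. Centering makes the linear part negligible.

## 5 The Sharp Balance of Errors with and without Drift

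We now allow an approximate score, under the manifold hypothesis of Yang et al. [2024]. In this section and Appendices C–E, implicit constants depend only on $\eta\in(0,1]$.

**Assumption 5.1.** $q_0$ is supported in a compact set that contains $0$ and has diameter at most $R$.

**Assumption 5.2.** The estimate is Lipschitz in space, uniformly on $[\delta,T]$ and with an arbitrary constant. It satisfies
$$\sigma_t\|\hat{\mathbf s}_t-\nabla\log q_t\|_{L^2(q_t)}\le\omega(s_t).$$
The profile $\omega\ge0$ is continuous, and $\omega(s')\le4\omega(s)$ whenever $1/4\le s'/s\le4$.

A uniform score error $\epsilon$ corresponds to $\omega=\epsilon\sigma(s)$. Uniform noise prediction and denoising errors correspond to $\omega=\epsilon$ and $\omega=\epsilon/s$. Let $\mathsf{Err}$ be the supremum of $\mathrm{TV}(\hat q,q_\delta)$ over all dimensions, data and estimates satisfying both assumptions.

**Theorem 5.3.** *Let $\eta\in(0,1]$, $S\ge2R$ and $0<s_\delta\le R/2$. For every $\tau$ and $\beta_t$,*
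$$\mathsf{Err}\asymp\min\Bigg\{1,\ \Big(\frac RS\Big)^{1+\eta^2}+\Big(\int_{s_\delta}^R\omega^2\frac{ds}s\Big)^{1/2}+\int_R^S\Big(\frac Rs\Big)^{\eta^2}\omega\,\frac{ds}s+\int_R^S\omega^2\frac{ds}s\Bigg\}.$$

Below noise level $R$, Girsanov's bound is sharp. Above it, a score error either biases typical trajectories, which partly forget it, or sends a few trajectories into the tails for good. The second effect is the last term, which has no square root.

Define $\Lambda(x)=x^{1-\eta^2}$ for $\eta<1$ and $\Lambda(x)=\log(1+x)$ for $\eta=1$.

**Corollary 5.4.** *Let $\eta\in(0,1]$, $\tau\ge R^2$ and $0<s_\delta\le R/2$. Suppose the score error is uniformly at most $\epsilon$, with $0<\epsilon R\le1/4$.*

1. *If $S\ge2R$, then*
$$\mathsf{Err}\asymp\min\Big\{1,\ \Big(\frac{Rm_T}{\sigma_T}\Big)^{1+\eta^2}+\epsilon R\,\Lambda\Big(\frac{\sigma_T}R\Big)+\epsilon^2\int_0^T\beta_t\,dt\Big\}.$$
2. *For fixed $\tau$, the best terminal level gives*
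$$\inf_{S>s_\delta}\mathsf{Err}\asymp\epsilon R\,\Lambda\big(\min\{\sqrt\tau/R,\ (\epsilon R)^{-1/2}\}\big).$$
3. *Every algorithm that sees the data only through $\hat{\mathbf s}$ has worst-case error $\gtrsim\epsilon R$.*

The two extreme drifts give the following optimal errors.

| | $\tau=\infty$ (no drift) | $\tau=R^2$ |
|---|---|---|
| $\eta=1$ | $\epsilon R\log(1/\epsilon R)$ | $\epsilon R$ |
| $0<\eta<1$ | $(\epsilon R)^{(1+\eta^2)/2}$ | $\epsilon R$ |

For the reverse SDE, the square-root loss of pure VESDE comes from the analysis, and the true loss is one logarithm. For $0<\eta<1$, a polynomial loss is real. It already occurs for two-point data and a score error that is constant in space.

### 5.1 The Discretized Pure VESDE

The upper bound survives discretization. Let $L=\log(S/s_\delta)$ and $v_k=S^2e^{-2kL/K}$. For $\tau=\infty$ and $\eta=1$, the scheme of Yang et al. [2024, Eq. (6)] on this grid of variances is
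$$Y_{k+1}=Y_k+(v_k-v_{k+1})\hat{\mathbf s}_k(Y_k)+\sqrt{v_k-v_{k+1}}\,G_k,\qquad Y_0\sim\mathcal N(0,S^2I),$$
with independent $G_k\sim\gamma$.

**Theorem 5.5.** *Assume Assumption 5.1, $S\ge2R$, $0<s_\delta\le R/2$, and $L^2$ score error at most $\epsilon$ at the grid points. Then*
$$\mathrm{TV}(\mathrm{law}(Y_K),q_\delta)\lesssim R^2/S^2+\epsilon R\log(S/R)+\epsilon^2S^2+L\sqrt{d/K}.$$

Taking $S=2R/\sqrt{\epsilon_{\rm TV}}$ gives error $O(\epsilon_{\rm TV})$ in $\lceil dL^2/\epsilon_{\rm TV}^2\rceil$ steps, provided $\epsilon R\le\epsilon_{\rm TV}/\log(2/\epsilon_{\rm TV})$. The step count is that of Benton et al. [2024]. The improvement is in the tolerance, for which the standard argument without drift requires $\epsilon R\lesssim\epsilon_{\rm TV}^2$.

## 6 Conclusion

Up to the early stopping term, a stochastic sampler started from pure noise improves on the standard forward bound by a fixed power, for every data distribution. For bounded data, matching bounds quantify the benefit of drift.

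**Future Work and Limitation.** For $0<\eta<1$, we do not know whether Theorem 4.3 holds with $H$ in place of $\Theta$, or whether centering raises its exponent to $1+\eta^2$. Section 5 excludes the PFODE. Our lower bounds concern accuracy, not the number of steps.

# Appendix

## A The Proof for the Reverse SDE

We use the following result of Hu [1997]: *if $f,g\in L^2(\gamma)$ are convex, then $\langle f_{\ge2},g_{\ge2}\rangle\ge0$.* Equivalently,
$$\|(f-g)_{\ge2}\|\le\|(f+g)_{\ge2}\|.\tag{4}$$

**Proof of Lemma 4.5.** We bound the three Hermite parts in turn.

*The constant part.* We have $|\pi|\le1$, $\|F\|\le1$ and $\mathbb E_\gamma[W^2\pi]=0$. Hence $|F_0|=|\langle F,1-W\rangle|\le H$.

*The linear part.* Fix a unit vector $v$, put $\xi_v=v\cdot\xi$, and let primes denote derivatives along $v$. A subscript $z$ denotes conditioning on $\xi+G=z$. Differentiation gives
$$W''=W\big(\tfrac12\mathrm{Var}_z\xi_v+\tfrac14(\mathbb E_z\xi_v)^2\big)\ge\tfrac14W\,\mathbb E_z\xi_v^2,$$
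$$|F'|=W\big|\tfrac12\pi\,\mathbb E_z\xi_v+\mathrm{Cov}_z(h,\xi_v)\big|\le W(\mathbb E_z\xi_v^2)^{1/2}\le2\sqrt{WW''}.$$
Gaussian integration by parts is valid here. Indeed, $W\le e^{|z|^2/4}$, and Jensen's inequality gives
$$\mathbb E_z|\xi-z|^2\le-2\log\mathbb Ee^{-|\xi-z|^2/2}=O(1+|z|^2).$$
Since $\mathbb E_\gamma W\le1$,
$$\langle F,v\cdot z\rangle^2=(\mathbb E_\gamma F')^2\le4\,\mathbb E_\gamma W''=4\langle (v\cdot z)^2-1,\,W-1\rangle\le4\sqrt2\,H .$$
Maximizing over $v$ gives $\|F_1\|^2\le6H$.

*The nonlinear part.* Let $\theta=1/8$. The functions
$$Z(1\pm\theta\pi)=\mathbb E\big[(1\pm\theta(h-\mathbb Eh))\,e^{\xi\cdot z-|\xi|^2/2}\big]$$
are log-convex, so their square roots $f^\pm$ are convex. Since $|\sqrt{1+x}-1-x/2|\le x^2/2$ on $[-1,1]$,
$$|f^\pm-W\mp\theta F/2|\le\theta^2W\pi^2/2 .$$
Applying (4) to $f^+$ and $f^-$, and using $\|W_{\ge2}\|\le H$, gives
$$\|F_{\ge2}\|\le16H+\tfrac14\|W\pi^2\|.\tag{5}$$

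Let $\psi(x)=\min\{x^2,|x|\}$, which is $2$-Lipschitz. If $W\ge1$, then $W\pi^2\le\psi(F)$. If $W<1$, then $\psi(F)=F^2$ and $W\pi^2=F^2+W\pi^2(1-W)$. In both cases,
$$W\pi^2\le\psi(F)+|W-1|\le F_1^2+2|F_0|+2|F_{\ge2}|+|W-1| .$$
Because $F_1$ is linear, $\|F_1^2\|=\sqrt3\,\|F_1\|^2\le11H$. Thus $\|W\pi^2\|\le14H+2\|F_{\ge2}\|$. Substitution in (5) gives $\|F_{\ge2}\|\le39H$. ∎

**Proof of Theorem 4.1.** In the exact process, the initial state is $\xi+G$ and the rescaled output is $X+s_\delta G'$. The standard Gaussian vectors $G,G'$ are independent of $X$ and have cross-covariance $\rho I$.

Let $\varphi\in[0,1]$ be a function of the output, and put
$$\pi^*(z)=\mathbb E[\varphi\mid\xi+G=z]-\mathbb E\varphi.$$
The sampler's error on $\varphi$ is $\mathbb E_\gamma\pi^*$.

Apply Lemma 4.5 to $h(X)=\mathbb E[\varphi\mid X]$. Gaussian averaging at correlation $\rho$ contracts mean-zero functions by $\rho$ in $L^2$. Applied conditionally on $X$, this bounds the $L^2$ norm of $\mathbb E[\varphi-h(X)\mid X,G]$ by $\rho/2$. Conditioning on $\xi+G$ then gives $\|W\pi^*-F\|\le\rho/2$.

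Since $1=(1-W)^2+2W(1-W)+W^2$ and $\mathbb E_\gamma[W^2\pi^*]=0$,
$$|\mathbb E_\gamma\pi^*|\le H^2+2|\langle W\pi^*,1-W\rangle|\le81H^2+5\sqrt H\,\|W_1\|+\rho H.\tag{6}$$
The first claim follows from $\|W_1\|\le H\le\sqrt2$.

Now let $\mathbb EX=0$. We may assume $0<\mathrm{KL}_T\le1$. For a unit vector $v$, write $g=v\cdot z$. Since $\langle Z,g\rangle=0$,
$$\langle W,g\rangle=-\tfrac12\mathbb E_\gamma[g(W-1)^2].$$
Split this expectation at $|g|=J$. On the tail, use $(W-1)^2\le Z+1$ and Young's inequality
$$yZ\le(Z\log Z-Z+1)+(e^y-1),\qquad y=|g|\mathbf 1_{|g|>J}.$$
This gives
$$2|\langle W,g\rangle|\le JH^2+\mathrm{KL}_T+2\mathbb E_\gamma[e^{|g|}\mathbf 1_{|g|>J}]\le(J+1)\mathrm{KL}_T+CJ^{-3}.$$
With $J=\mathrm{KL}_T^{-1/4}$, we get $\|W_1\|\le C\,\mathrm{KL}_T^{3/4}$. Insert this and $H^2\le\mathrm{KL}_T$ into (6). ∎

**Proof of Corollary 4.2.** The hypothesis forces $\mathbb EX=0$. For the upper bound, we may assume $d\kappa^4/S^4\le1/2$. With $X'$ an independent copy of $X$,
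$$\|Z\|^2=\mathbb Ee^{X\cdot X'/S^2}\le\mathbb Ee^{\kappa^2|X|^2/(2S^4)}=\mathbb Ee^{\kappa X\cdot G/S^2}\le(1-\kappa^4/S^4)^{-d/2}.$$
Thus $\mathrm{KL}_T\le\log\|Z\|^2\le d\kappa^4/S^4$, and Theorem 4.1 applies.

For the lower bound, let $q_0$ be the equal mixture of the point mass at $0$ and $\mathcal N(0,\kappa^2I)$. Put $x=\kappa^2/S^2$ and $V=d\mathcal N(0,(1+x)I)/d\gamma$. The excess output mass at $0$ is
$$\mathbb E_\gamma\frac1{1+V}-\frac12=\mathbb E_\gamma\frac{(V-1)^2}{4(1+V)}\ge\frac{\|\sqrt V-1\|^2}4=\frac12\Big[1-\Big(1-\frac{x^2}{(2+x)^2}\Big)^{d/4}\Big].$$
This is at least $c\min\{1,dx^2\}$. ∎

## B The Proof for General Stochasticity and the Examples

**Proof of Theorem 4.3.** The claim is trivial unless $0<\Theta\le1$. In that case $Z\in L^2(\gamma)$, so $X$ has all moments, and $\|Z_k\|^2=|\mathbb E\xi^{\otimes k}|^2/k!$. Hence $\chi_\lambda^2=\sum_{k\ge1}\lambda^{2k}\|Z_k\|^2$. Since $k\lambda^{-k}\le1/\log\lambda$, we have $\sum k^2\|Z_k\|^2\le\Theta^2$. Therefore
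$$\|Z-1\|\le\Theta,\qquad\|Z\|\le\sqrt2,\qquad\|\nabla^2Z\|\le\Theta,\qquad\sum_{k\ge1}\|Z_k\|\le2\Theta,\tag{7}$$
where the Hessian carries the Hilbert–Schmidt norm.

Shift time so that $u_0=0$, and take expectations under the exact process. Its marginal at time $w$ is the law of $e^w\xi+G$. Let $\varphi\in[0,1]$ be a function of the output. The sampler's error on $\varphi$ is $\mathbb E[\varphi\,(1/Z(z_0)-1)]$. Since $1/Z-1=(Z-1)^2/Z-(Z-1)$, its absolute value is at most
$$\Theta^2+\sum_{k\ge1}\big|\mathbb E[\varphi Z_k(z_0)]\big|.\tag{8}$$
The Hermite series converges in $L^1(Z\gamma)$ by Cauchy–Schwarz.

Fix $f=Z_k$, and put $A=\mathbb E|\xi\cdot\nabla f(\xi+G)|$. Since $\nabla^2Z=Z\,\mathbb E_z[\xi\xi^\top]$, Hölder's inequality and (7) give
$$A\le\mathbb E_\gamma\sqrt{Z\,\nabla f^\top\nabla^2Z\,\nabla f}\le\|Z\|^{1/2}\|\nabla^2Z\|^{1/2}\|\nabla f\|\le2^{1/4}\sqrt{k\Theta}\,\|f\|.$$

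The entries of $\nabla f$ have Hermite degree $k-1$. Mehler's formula, with an independent $G'\sim\gamma$, gives
$$\nabla f(y)=e^{(k-1)w}\,\mathbb E\,\nabla f\big(e^{-w}y+\sqrt{1-e^{-2w}}\,G'\big).$$
At $y=e^w\xi+G$, the argument on the right is $\xi$ plus an independent standard Gaussian. Hence
$$\mathbb E|e^w\xi\cdot\nabla f(e^w\xi+G)|\le e^{kw}A.$$
Conditioning on $e^w\xi+G$, and separately integrating in $w$, yields
$$\mathbb E|b_w\cdot\nabla f(z_w)|\le e^{kw}A,\qquad \mathbb E|f(z_w)|\le\sqrt2\|f\|+e^{kw}A/k.\tag{9}$$

Apply Itô's formula to the reversed process (3), using $\Delta f-z\cdot\nabla f=-kf$. The stochastic integral is square integrable. It is orthogonal to $\varphi$, which is a function of the reversed process's starting point. Thus, for $0\le w\le\log(1/\rho)$,
$$\mathbb E[\varphi f(z_0)]=e^{-akw}\mathbb E[\varphi f(z_w)]-(1-a)\int_0^we^{-akv}\,\mathbb E[\varphi\,b_v\cdot\nabla f(z_v)]\,dv .$$
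By (9), the absolute value is at most $e^{-akw}(\sqrt2\|f\|+2e^{kw}A/k)$. Choose
$$w=\min\Big\{\frac1{2k}\log\frac1\Theta,\ \log\frac1\rho\Big\}.$$
The bound is then at most $4\|f\|(\Theta^{a/2}+\rho^a)$. Summing in (8) and using (7) completes the proof. ∎

**Proof of Proposition 4.4.** (1) Let $q_0=\mathcal N(\bar x,1)$ with $\bar x\in\{0,1/S\}$. Then
$$H^2\le\mathrm{KL}_T\le\chi_\lambda^2=\sum_{k\ge1}(\lambda/S)^{2k}(\mathbb EX^k)^2/k!=O(S^{-4}).$$
By (2), the standardized state $(z_u-e^u\bar x)/\sqrt{1+e^{2u}}$ is an Ornstein–Uhlenbeck (OU) process with invariant law $\gamma$ and rate $a/(1+e^{2u})$. Its final law is
$$\mathcal N\Big(-\frac{D\bar x}{\sqrt{1+S^2}},\ 1-\frac{D^2}{1+S^2}\Big),\qquad D=\Big(\frac{1+s_\delta^2}{1+S^2}\Big)^{a/2},$$
while the target is $\gamma$. The mean gives the first lower bound, and the variance gives the second.

(2) Put mass $1-\alpha$ at $0$ and $\alpha/2$ at each of $\pm J$. The forward TV error is at most $\alpha$. For each fixed starting point, the posterior mass of $\{\pm J\}$ tends to $0$ as $J\to\infty$. By dominated convergence, the output error tends to $\alpha$.

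(3) Take $S=1$ and $q_0=(1+\theta\psi)\gamma$, with $\psi$ bounded, nonzero and orthogonal to $1,x,x^2$. The forward law has density $1+\theta\mathcal A\psi$ relative to the matched Gaussian $\mathcal N(0,2)$. Here $\mathcal A$ is conditional expectation given $X+G$ under $X\sim\gamma$. The forward KL error is therefore $O(\theta^2)$. By Bayes' formula,
$$d\hat q/dq_0=1-\theta\mathcal A^*\mathcal A\psi+O(\theta^2)$$
uniformly. The operator $\mathcal A^*\mathcal A$ multiplies $\psi_k$ by $2^{-k}$, so the linear term is nonzero. ∎

## C The Proof of the Upper Bounds with an Approximate Score

Rescale so that $R=1$, and write $\omega_u=\omega(e^{-u})$. A *block* is a time interval with length in $[\log2,\log4]$. Both $[u_0,0]$ and $[0,u_*]$ can be partitioned into blocks.

Let $P$ be the path law of the exact process and $\hat P$ that of the sampler. Expectations in this appendix are under $P$ unless marked. It suffices to test against $\varphi=\varphi(z_{u_*})\in[0,1]$, with $\varphi$ smooth and compactly supported. Define
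$$M_u=\mathbb E[\varphi\mid\mathcal F_u]-\mathbb E\varphi,\qquad V(u)=\mathbb EM_u^2 .$$

**Lemma C.1.** *Let $u_0<\dots<u_n=u_*$, $\vartheta=(1+a)\zeta/\sqrt{2a}$ and $\mathcal E_j=\mathbb E\int_{u_{j-1}}^{u_j}|\vartheta|^2du$. For the sampler under Assumption 5.2, and for the frozen-score interpolation of the scheme in Section 5.1,*
$$|\mathbb E_{\hat P}\varphi-\mathbb E\varphi|\le3H\sqrt{V(u_0)}+4H^2+8\sum_j\sqrt{V(u_j)\mathcal E_j}+64\sum_j\mathcal E_j .$$

*Proof.* Both equations are well posed, and $\int|\vartheta|^2<\infty$ on every continuous path. Hence $P$ and $\hat P$ are equivalent [Liptser and Shiryaev, 2001, Ch. 7]. The density process satisfies $d\mathcal L=\mathcal L\,\vartheta\cdot dB$ and $\mathcal L_{u_0}=1/Z(z_{u_0})$. In particular, $\mathbb E(\sqrt{\mathcal L_{u_0}}-1)^2=H^2$.

Let $A=\{\mathcal L_{u_0}\le4\}$, let $\nu$ be the first time $\mathcal L$ reaches $8$, and put $N_u=\mathbf 1_A\mathcal L_{u\wedge\nu}$. Comparing pointwise with $(\sqrt{\mathcal L_{u_0}}-1)^2$, and using the Itô isometry, gives
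$$\hat P(A^c)\le4H^2,\qquad\mathbb E(N_{u_0}-1)^2\le9H^2,\qquad\mathbb E(N_{u_j}-N_{u_{j-1}})^2\le64\mathcal E_j .$$

On $D=A\cap\{\nu\le u_*\}$, the martingale $N$ increases by at least $4$. Thus $P(D)\le4\sum\mathcal E_j$. Optional stopping gives $\hat P(D)=8P(D)$, so
$$\mathbb E|\mathcal L_{u_*}-N_{u_*}|\le\hat P(A^c)+16P(D)\le4H^2+64\sum\mathcal E_j .$$

The error to be bounded is $\mathbb E[\mathcal L_{u_*}M_{u_*}]$, and $|M|\le1$. It remains to note that
$$\mathbb E[N_{u_*}M_{u_*}]=\mathbb E[(N_{u_0}-1)M_{u_0}]+\sum_j\mathbb E[(N_{u_j}-N_{u_{j-1}})(M_{u_j}-M_{u_{j-1}})]$$
and to apply Cauchy–Schwarz to each term. ∎

**Lemma C.2.** *Under Assumption 5.1, $V(u)\le e^{2au}$ for $u\le0$.*

*Proof.* Write $M_u=g_u(z_u)$. The function $g_u$ is smooth with bounded derivatives, because $b_u$ is. Itô's formula gives $V'(u)=2a\,\mathbb E|\nabla g_u|^2$. Also,
$$-\nabla^2\log p_u=I-\mathrm{Cov}(e^uX\mid e^uX+G)\succeq(1-e^{2u})I .$$
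The Poincaré inequality for strongly log-concave laws gives $V'\ge2a(1-e^{2u})V$. Since $V(0)\le1/4$, integration gives $V(u)\le\frac14e^{a+2au}\le e^{2au}$. ∎

**Proof of the upper bound in Theorem 5.3.** Apply Lemma C.1 to the blocks of $[u_0,0]$ and the single interval $[0,u_*]$. Convexity of KL gives $H^2\le\mathrm{KL}_T\le1/(2S^2)$. By Lemma C.2, the first two terms are $O(S^{-1-a})$.

On a block $I_j\subset[u_0,0]$, the values of $\omega$ are comparable, so
$$\sqrt{V(u_j)\mathcal E_j}\lesssim\int_{I_j}e^{au}\omega_u\,du,\qquad \mathcal E_j\lesssim\int_{I_j}\omega_u^2\,du .$$
The last interval contributes $O(\sqrt x+x)$, where $x=\int_0^{u_*}\omega_u^2du$. Either $x\le\sqrt x$ or the claimed bound is trivial. ∎

**Proof of Theorem 5.5.** We use the telescoping idea of Benton et al. [2024] and Conforti et al. [2023]. Let $\mathcal I(v)\le d/v$ be the Fisher information of $X+\sqrt v\,G$, and let $h=2L/K$.

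The score at a higher noise level is the conditional expectation of the score at a lower one. It is therefore a martingale along the exact reverse process, and $\mathcal I$ is nonincreasing. At variance $v=e^{-2u}$, the frozen score thus has normalized error
$$\mathbb E|\zeta_u|^2\le2v\epsilon^2+2v\big(\mathcal I(v)-\mathcal I(e^hv)\big).$$

The first term is handled as in Theorem 5.3, with $\omega(s)=\sqrt2\epsilon s$. On a block with variances in $[v_-,v_+]$, the integral of the second term in $u$ is at most
$$v_+\int_{v_-}^{v_+}\big(\mathcal I(v)-\mathcal I(e^hv)\big)\frac{dv}v\le v_+h\,\mathcal I(v_-)\le16hd .$$
There are $O(L)$ blocks, and the factors $\sqrt{V(u_j)}$ for $u_j\le0$ have bounded sum. The additional contribution in Lemma C.1 is therefore $O(\sqrt{hdL}+hdL)$. Since $hdL=2dL^2/K$ and TV is at most $1$, the claim follows. ∎

## D The Proof of the Lower Bound in Theorem 5.3

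Keep $R=1$. It suffices to attain each of the four terms separately, truncated at $1$.

### D.1 The first three terms

**Lemma D.1.** *Let $X$ be uniform on $\{0,1\}$. Let $\zeta_u=-\varepsilon_u$, where $\varepsilon_u\ge0$ is bounded and deterministic. For any $u_0$, put $u_1=\max\{u_0,0\}$, and assume $u_*\ge u_1$. Then*
$$\hat P(z_{u_*}<e^{u_*}/2)-\tfrac12\gtrsim\min\{1,\Delta\},$$
*where*
$$\Delta=\tfrac12e^{u_0-a(u_1-u_0)}+\int_{u_0}^{u_1}e^{-a(u_1-u)}\varepsilon_u\,du .$$

*Proof.* With $r=e^u$, the process $y=z-r/2$ solves
$$dy=\big[-ay+(1+a)\big(\tfrac r2\tanh\tfrac{ry}2-\varepsilon_u\big)\big]du+\sqrt{2a}\,dB .$$
Let $y^0$ solve this equation with $\varepsilon=0$, the same noise, and $y^0_{u_0}=z_{u_0}$. The difference $D=y^0-y$ stays positive and satisfies $D'\ge-aD+\varepsilon$. Hence $D_{u_1}\ge\Delta$.

The function $g(x)=\Pr(y^0_{u_*}<0\mid y^0_{u_1}=x)$ is nonincreasing. Symmetry gives $\mathbb Eg(y^0_{u_1})=1/2$. By comparison after $u_1$, the quantity to be bounded is at least
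$$\mathbb E\big[g(y^0_{u_1}-\Delta')-g(y^0_{u_1})\big],\qquad\Delta'=\min\{1,\Delta\}.\tag{10}$$

*Persistence of the sign.* Start $y^0$ from $J>1$ at time $u_1$. Until it reaches $1$, the $\tanh$ term in its drift is at least $e^{u-u_1}/5$. So, until then,
$$y^0_{u_1+w}\ge Je^{-aw}+(e^w-e^{-aw})/10+O'_w,$$
where $O'$ is an OU process started at $0$. Almost surely $O'_w=o(e^w)$. For a large $J=J(a)$, the right side therefore exceeds $1$ for all $w$ with probability at least $3/4$. Thus $g(J)\le1/4$ and, by symmetry, $g(-J)\ge3/4$. It follows that
$$\int_{-J}^{J+1}[g(x-\Delta')-g(x)]\,dx\ge\Delta'/2.\tag{11}$$

*A density bound.* If $u_1=u_0$, then $y^0_{u_1}\sim\gamma$. Otherwise $u_1=0$. Let $O$ be the stationary OU process of rate $a$ with the same start and noise as $y^0$. For $u\le0$, write $O_u=e^{au}O_0+\tilde O_u$, where the process $\tilde O$ is independent of $O_0$. The difference $w=y^0-O$ solves
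$$w'=-aw+(1+a)\tfrac r2\tanh\big(r(O+w)/2\big),\qquad w_{u_0}=0.$$
Hence $|w_0|\le1/2$. For fixed $\tilde O$, the derivative $j=\partial w/\partial O_0$ solves
$$j'=-aj+k_u(e^{au}+j),\qquad 0\le k_u\le e^{2u}/2.$$
Thus $1\le1+j_0\le e^{1/4}$. Changing variables from $O_0$ to $y^0_0$ shows that $y_0^0$ has density at least $\frac12\phi(|x|+\frac12)$.

In both cases, the density is bounded below on $[-J,J+1]$. Combining (10) and (11) proves the lemma. ∎

The exact process gives the event in Lemma D.1 probability $1/2$. Taking $\varepsilon=\omega$ therefore attains the first and third terms of Theorem 5.3.

For the second term, partition $[0,u_*]$ into blocks $I_j$ with right endpoints $t_j\ge j\log2$. Let the data have independent coordinates, with coordinate $j$ uniform on $\{0,e^{-t_j}\}$. The support contains $0$ and has squared diameter at most $\sum_j4^{-j}<1$.

During $I_j$, apply the error $-\omega_u$ to coordinate $j$ only. The output coordinates are independent. Lemma D.1, with time shifted by $t_j$, shows that coordinate $j$ has TV error
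$$d_j\gtrsim\min\Big\{1,\Big(\int_{I_j}\omega_u^2du\Big)^{1/2}\Big\}.$$
Two product measures whose factors have TV distances $d_j$ are at distance at least $c\min\{1,(\sum d_j^2)^{1/2}\}$, with $c$ absolute [Kontorovich, 2025]. This gives the second term.

### D.2 The quadratic term

Take $d=1$ and $X=0$, so that $b_u=0$ and $p_u=\gamma$. If $\omega$ vanishes anywhere, it vanishes everywhere, so assume $\omega>0$.

*The construction.* Partition $[u_0,0]$ into blocks $I_j$. For thresholds $\ell_j\ge2$ and a large $Q>4\max_j\ell_j$, define on $I_j$
$$(1+a)\zeta(z)=\iota_j(z)\big(az+4\min\{z,Q\}^2/\ell_j\big).$$
The cutoff $\iota_j$ is $0$ below $\ell_j-1/\ell_j$, is $1$ above $\ell_j$, and is linear in between. This error is nonnegative and Lipschitz. Since $\phi(\ell+x)\le\phi(\ell)e^{-\ell x}$,
$$\|\zeta\|^2\le C_0\alpha_j,\qquad\alpha_j:=\ell_j\phi(\ell_j),$$
with $C_0$ independent of $Q$. Choose the smallest $\ell_j\ge2$ for which $C_0\alpha_j\le\min_{I_j}\omega^2$. Then $\alpha_j\gtrsim\min\{1,\int_{I_j}\omega_u^2du\}$.

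After time $0$, take $(1+a)\zeta(z)=az\,\iota(z)$, where the cutoff $\iota$ rises from $0$ at $Q/4$ to $1$ at $Q/2$. The norm of this error tends to $0$ as $Q\to\infty$. So Assumption 5.2 holds for large $Q$.

*Reaching a threshold.* Since $\zeta\ge0$, the sampler dominates the stationary OU process $O$ with the same start and noise. Let $I_j'$ be the initial closed subinterval of $I_j$ of length $1/3$. Put
$$\ell_j'=\ell_j+1/\ell_j,\qquad N_j=\ell_j^2\int_{I_j'}\mathbf 1\{O_u\ge\ell_j'\}\,du .$$
Gaussian tail bounds give $\mathbb EN_j\asymp\alpha_j$. Solving the one-dimensional Poisson equation of the OU generator gives, for $\ell\ge2$,
$$\int_0^\infty\mathrm{Cov}(\mathbf 1_{O_0\ge\ell},\mathbf 1_{O_w\ge\ell})\,dw=\frac1a\int\frac{\Phi(x\wedge\ell)^2\,\bar\Phi(x\vee\ell)^2}{\phi(x)}\,dx\lesssim\frac{\phi(\ell)}{\ell^3}.$$
The last step uses $\bar\Phi(x)\le\phi(x)/x$ and $\int_0^\ell dx/\phi(x)\lesssim1/(\ell\phi(\ell))$. These covariances are nonnegative, so $\mathrm{Var}\,N_j\lesssim\alpha_j$.

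The intervals $I_i'$ and $I_j'$ are at least $|i-j|/3$ apart. By the Markov property and the OU spectral gap, the correlation of $N_i$ and $N_j$ is at most $e^{-a|i-j|/3}$. Hence $\mathrm{Var}\sum N_j\lesssim\sum\alpha_j$, and the second moment method gives
$$\Pr\Big(\sum N_j>0\Big)\gtrsim\min\Big\{1,\sum\alpha_j\Big\}\gtrsim\min\Big\{1,\int_{u_0}^0\omega_u^2du\Big\}.\tag{12}$$

*Escaping.* Let $\nu$ be the first time in some $I_j'$ at which $z_\nu\ge\ell_j'$, and write $\ell=\ell_j$. The event in (12) implies $\nu<\infty$. Conditionally on the path up to $\nu$, with probability $1-e^{-1/a}\ge1/2$,
$$\sqrt{2a}\,(B_{\nu+w}-B_\nu)>-1/\ell-\ell w\qquad\text{for all }w\ge0.$$
On this event, while the process is in block $I_j$ and has not reached $Q$, it stays above $\ell$ and satisfies
$$z_{\nu+w}>\ell+\int_0^w3z_{\nu+v}^2/\ell\,dv .$$
This forces $z_{\nu+w}\ge\ell/(1-3w)$. So $z$ reaches $[Q,\infty)$ within time $1/3$, which is before the block ends because $2/3<\log2$.

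Above $Q/2$, the total drift is nonnegative at all times. The remaining time is bounded, so after reaching $Q$ the output exceeds $Q/2$ with probability tending to $1$ as $Q\to\infty$. Meanwhile $\gamma([Q/2,\infty))\to0$. Together with (12), this gives the fourth term and completes the proof of Theorem 5.3. ∎

## E The Proof of Corollary 5.4

Rescale so that $R=1$. Then $\tau\ge1$, $\epsilon\le1/4$ and $\sigma(s)\asymp\min\{s,\sqrt\tau\}$.

(1) Insert $\omega=\epsilon\sigma(s)$ in Theorem 5.3. The third term is $\asymp\epsilon\Lambda(\sigma_T)$. It absorbs the second term, which is at most $\epsilon$. By equation (1),
$$\int_1^S\sigma(s)^2\frac{ds}s\asymp\int_0^S\sigma(s)^2\frac{ds}s=\int_0^T\beta_t\,dt=\frac\tau2\log(1+S^2/\tau),$$
where the last expression means $S^2/2$ if $\tau=\infty$.

(2) Put $x=\min\{\sqrt\tau,\epsilon^{-1/2}\}$ and $y=\epsilon x^2\le1$.

For the upper bound, take $S=1/(\epsilon x)\ge2$, so that $\sigma_T\asymp x$. The first term in part 1 is $\epsilon x^{1-a}y^a\lesssim\epsilon\Lambda(x)$. The last term is at most $\epsilon$ if $x=\epsilon^{-1/2}$. Otherwise it equals $\frac12\epsilon y\log(1+y^{-2})\lesssim\epsilon$.

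For the lower bound, Lemma D.1 gives error $\gtrsim1$ when $S<2$, so assume $S\ge2$.

- Let $a<1$. If $S\ge x$, the middle term in part 1 is $\gtrsim\epsilon x^{1-a}$. Otherwise the first term is at least $x^{-1-a}\ge\epsilon x^{1-a}$.
- Let $a=1$. If $S\ge\sqrt x$, the middle term is $\gtrsim\epsilon\log(1+x)$. Otherwise the first term is at least $1/x\ge\epsilon x\ge\epsilon\log(1+x)$.

(3) Consider the two laws on $\{0,1\}$ with log-odds $\pm\theta$, where $0<\theta\le1$. For both, use the score of the uniform law as the estimate. Let $r=e^u$, and let $\pi$ be the true posterior probability of $1$. Then
$$|\zeta_u|\lesssim\theta r\,\pi(1-\pi),\qquad \mathbb E_{p_u}[\pi^2(1-\pi)^2]\le\mathbb E_{p_u}\sqrt{\pi(1-\pi)}\le e^{-r^2/8}.$$
Thus
$$\|\zeta_u\|_{L^2(p_u)}\lesssim\theta re^{-r^2/16}\lesssim\theta\min\{1,1/r\}\lesssim\theta\,\sigma(1/r).$$
For $\theta=c\epsilon$ with $c$ small, the same estimate is admissible for both laws. Since $s_\delta\le1/2$, their targets $q_\delta$ are at TV distance $\gtrsim\theta$. Any algorithm has the same output law in the two cases, so it errs by $\gtrsim\epsilon$ on one of them. ∎
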